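# Identical Clients Drift Apart: Tight Complexity of Local Bilevel Optimization with Unaveraged Inner Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated bilevel algorithms with client-specific inner problems average the outer variable every $I$ steps and leave the inner variable on the client. The prototype is FedBiO of Li, Huang and Huang, who proved that it reaches an $\epsilon$-stationary point in $O(\epsilon^{-2})$ steps. In this paper, we determine how far that guarantee can be improved. Specifically, we first show that with the best constant step sizes, FedBiO needs
$$\Theta\left(\frac{L_h\Delta}{\epsilon\,\ln\big(1+\min\{I/\kappa,\ \sqrt\epsilon/\zeta\}\big)}\right)$$
communication rounds. Here $L_h$ is the smoothness constant, $\Delta$ the initial gap, $\kappa$ the inner condition number and $\zeta$ the heterogeneity. Local steps therefore save only a logarithmic factor, even when $\zeta=0$. Then we exhibit the cause on a three-variable problem with identical, noiseless clients. Their inner variables carry a disagreement through every averaging step, and the averaged model never converges once the step size exceeds $(1+o(1))\ln(I/\kappa)/(L_hI)$. The constant $1$ is sharp. Finally, we show that for identical clients a double loop raises the saving to $\Theta(\sqrt{I/\kappa})$, and that pausing the outer variable after each averaging step raises it to $\Omega(I/\kappa)$.

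## 1 Introduction

A bilevel problem minimizes an outer objective that depends on the solution of an inner problem. Li, Huang and Huang [1] studied the federated version in which every client has its own inner problem. In their algorithm FedBiO, each client repeatedly takes one gradient-type step in both variables. Every $I$ steps the server averages the outer variables. The inner variables are never exchanged.

The analysis in [1] centers on two errors that feed each other. Inexact inner variables push the outer variables apart. Averaging then moves the outer variables, which makes the inner variables inexact again. The authors control both errors with a step size of order $1/(I\sqrt T)$ and obtain complexity $O(\epsilon^{-2})$. This leaves open whether the feedback limits the algorithm or only its proof.

We show that it limits the algorithm, and we measure by how much. The clearest case is that of identical clients with exact gradients. For single-level problems, such clients agree forever after one averaging step, so $I$ local steps divide the number of rounds by $I$. In FedBiO, a one-time difference between the inner variables can renew itself in every round, even if it is exponentially small. Table 1 shows the cost. To divide the number of rounds by $s$, FedBiO needs $\kappa e^{\Theta(s)}$ local steps, although $O(\kappa s)$ suffice with the same messages.

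| Use of the local steps | Rounds, in units of $L_h\Delta/\epsilon$ | Result |
|---|---|---|
| Single loop (FedBiO) | $\Theta\big(1/\ln(1+I/\kappa)\big)$ | Theorems 1–3 |
| Double loop, best split | $\Theta\big(\sqrt{\kappa/I}\big)$ | Theorem 4 |
| Pause after averaging | $O(\kappa/I)$ | Theorem 5 |

*Table 1: Identical clients, $I\gtrsim\kappa$ inner gradient steps per round, small $\epsilon$.*

Our contributions are the following:

1. We determine the worst-case complexity of FedBiO with constant step sizes, up to absolute constants, jointly in $\epsilon,I,\kappa,\zeta,L_h$ and $\Delta$.
2. We construct one problem with identical clients on which no choice of step sizes saves more than a logarithmic factor. It locates the critical step size with the sharp leading constant.
3. We show that the usual remedy, an inner loop before every outer step, is polynomially worse than a single pause per round.

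**Organization.** Section 2 reviews earlier work and Section 3 fixes the setting. Section 4 describes the feedback and the hard problem. Section 5 states the bounds for FedBiO, Section 6 treats the two variants, and Section 7 concludes. All proofs are in the appendices.

**Notations.** $\|\cdot\|$ is the Euclidean or spectral norm. The symbols $c,c_i,A_i$ denote positive absolute constants. As in [1], $x$ is $\epsilon$-stationary if $\|\nabla h(x)\|^2\le\epsilon$.

## 2 Related Works

**Bilevel Optimization.** The smoothness estimates for hyper-gradients that we use go back to Ghadimi and Wang [3]. Ji et al. [4] compared single-loop and double-loop methods on one machine, and [9, 10] give recent oracle lower bounds for stochastic problems on one machine. Federated methods with a shared inner problem [5, 6, 7] aggregate the inner variable, so the effect studied here does not arise for them. Client-specific inner problems are treated in [1, 2, 8], which prove upper bounds. We know of no earlier lower bound on the cost of keeping the inner variable local.

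**Federated Learning.** For single-level local gradient methods, a term $L_h\Delta\zeta\epsilon^{-3/2}$ in the round complexity is standard [11], and lower bounds for the analogous convex term appear in [12, 13]. We claim no novelty for the exponent $3/2$. Those lower bounds are driven by heterogeneity or noise, and our main example has neither. The question of how often to synchronize auxiliary state has also been studied for momentum buffers [14].

Our constructions borrow two ideas. Nearby gradient trajectories separate exponentially at a saddle point, as exploited by Jin et al. [15]. Circular orbits certify non-convergence, as in the work of Goujaud et al. [16] on the heavy-ball method. The main example also resembles Turing's instability [17], in which mixing two species at different rates destabilizes a uniform state.

## 3 Preliminaries

**Federated Bilevel Optimization.** Following [1], we minimize
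$$h(x)=\frac1M\sum_{m=1}^Mh^{(m)}(x),\qquad h^{(m)}(x)=f^{(m)}(x,y^{(m)}_x),\qquad y^{(m)}_x=\arg\min_y g^{(m)}(x,y).$$
The hyper-gradient surrogate is
$$\Phi^{(m)}=\nabla_xf^{(m)}-\nabla^2_{xy}g^{(m)}\,[\nabla^2_{yy}g^{(m)}]^{-1}\nabla_yf^{(m)},$$
and $\Phi^{(m)}(x,y_x^{(m)})=\nabla h^{(m)}(x)$.

**Assumption 1.** There are $C,\rho>0$ with $C\rho\le L_h$ such that for every $m$:

- a) $g^{(m)}(x,\cdot)$ is $\mu$-strongly convex and $L$-smooth, and $\|\nabla^2_{xy}g^{(m)}\|\le\mu\rho$. In particular, $y_x^{(m)}$ is $\rho$-Lipschitz in $x$.
- b) $\|\Phi^{(m)}(x,y)-\Phi^{(m)}(x',y')\|\le L_h\|x-x'\|+C\|y-y'\|$.
- c) $\nabla h^{(m)}$ is $L_h$-Lipschitz.

**Assumption 2.** $\|\nabla h^{(m)}(x)-\nabla h^{(j)}(x)\|\le\zeta$ for all $m,j,x$.

**Assumption 3.** $h(x_0)-\inf h\le\Delta$ and $\frac{C^2}M\sum_m\|y_0^{(m)}-y^{(m)}_{x_0}\|^2\le L_h\Delta$.

The assumptions of [1] imply Assumptions 1 and 2 with suitable constants; see Propositions 2 and 3 there. Assumption 3 defines $\Delta$. Conversely, all our hard problems have quadratic $g^{(m)}$ and smooth $f^{(m)}$ with bounded gradient, and they satisfy the assumptions of [1]. Throughout, $\kappa=L/\mu\ge2$ and $0<\gamma\le1/L$. In the lower bounds, $M$ is any even number.

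**Algorithm 1 (FedBiO [1]).** Start from $x_0^{(m)}=x_0$ and $y_0^{(m)}$. For $t=0,1,\dots$:

1. Each client computes $\nu_t^{(m)}=\Phi^{(m)}(x_t^{(m)},y_t^{(m)})$.
2. It sets $y_{t+1}^{(m)}=y_t^{(m)}-\gamma\nabla_yg^{(m)}(x_t^{(m)},y_t^{(m)})$ and $x_{t+1}^{(m)}=x_t^{(m)}-\eta\nu_t^{(m)}$.
3. If $I$ divides $t+1$, the $x_{t+1}^{(m)}$ are replaced by their average.

As in [1], progress is measured at $\bar x_t=\frac1M\sum_mx_t^{(m)}$. Let $T_\epsilon$ be the first $t$ at which $\bar x_t$ is $\epsilon$-stationary.

We call the clients *identical* if they share $f$ and $g$, so that only the $y_0^{(m)}$ may differ. The pseudocode of [1] uses a common $y_0$. Translating each client's inner variable reduces our setting to that one, without changing any $h^{(m)}$ or $x_t^{(m)}$.

## 4 Feedback through the Inner Variable

Three dimensionless quantities govern the algorithm:
$$a=\gamma\mu,\qquad r=\frac{\eta L_h}{a},\qquad \tau=\eta L_hI=r\cdot aI .$$

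We first describe the mechanism informally. Suppose two identical clients end a round at distance $D$. After averaging, their outer variables agree, but their inner variables differ by about $\rho D$. This difference fades in about $1/a$ steps, during which it separates the outer variables by about $rD$. Negative curvature of $h$ can then multiply the separation by $e^\tau$. The disagreement thus survives when $re^\tau>1$, that is, when $\tau e^\tau>aI$.

We now define a problem on which the surviving disagreement also blocks progress. Take $L_h=1$ and parameters $\delta\in(0,\frac14]$, $\lambda\in(0,\frac\delta2]$ and $w>0$. Put $W=8w$, and define $U>0$ by $\lambda U^2=\delta w^2/20$. We use three scalar functions:

- $\psi$ is odd, with $\psi(y)=\max\{0,\min\{y,2W-y\}\}$ for $y\ge0$;
- $\phi(y)=3s^2-2s^3$, where $s=\min\{|y|/w,1\}$;
- $H(0)=0$, and $H'(z)$ is $z$ clipped to $[-U,U]$.

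Set
$$F(u,y)=-(1-\delta)\int_0^y\psi(z)\,dz+\lambda H\big(u-U\phi(y)\big).\tag{1}$$
With $x=(u,v)\in\mathbb R^2$ and $y\in\mathbb R$, all clients receive
$$f(x,y)=F(u,y),\qquad g(x,y)=\tfrac\mu2(y-v)^2,\qquad x_0=(U,0).\tag{2}$$
Half of them start from $y_0=\sigma$ and half from $y_0=-\sigma$.

Here $h=F$. It has a ridge along $v=0$, on which stationarity requires $u$ to be near $0$. On both sides of the ridge, $u$ is pulled toward $U$. By symmetry, $\bar x_t$ always lies on the ridge. If the clients slide off it early enough in each round, $u$ never gets near $0$.

## 5 Convergence Analysis

Write
$$\Lambda=\ln\big(1+\min\{I/\kappa,\sqrt\epsilon/\zeta\}\big),$$
where $\sqrt\epsilon/0=\infty$.

### 5.1 Upper Bound for FedBiO

**Theorem 1.** Suppose Assumptions 1–3 hold and $\tau(1+\tau)e^\tau\le\gamma\mu I/50$. Then for every multiple $T$ of $I$,
$$\frac1T\sum_{t<T}\|\nabla h(\bar x_t)\|^2\le\frac{3\Delta}{\eta T}+108\,\tau^2e^{2\tau}\zeta^2 .$$
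In particular, $\gamma=1/L$ and $\eta=\Lambda/(50L_hI)$ give $T_\epsilon/I\le\lceil200L_h\Delta/(\epsilon\Lambda)\rceil$.

The analysis of [1] requires $\tau<1/12$. Theorem 1 allows $\tau$ to grow with $I$, and the next result shows that it allows essentially all the growth possible.

### 5.2 Lower Bounds for FedBiO

**Theorem 2.** Let $c_0=10^{-6}$, $\delta\in(0,\frac14]$, $I\ge2$ and
$$\epsilon\le\frac{c_0\delta^4L_h\Delta}{1+\ln(1+I/\kappa)} .$$
There is a problem with identical clients and $y_0^{(m)}=\pm\sigma$ that satisfies Assumptions 1–3 with $\zeta=0$, does not depend on $\eta$, $\gamma$ or $I$, and has the following properties.

- a) For all step sizes, $T_\epsilon\ge c_0\delta^3\Delta/(\eta\epsilon)$.
- b) If $(1-3\delta)\,\eta L_hI\ge\ln(1+\gamma\mu I)+14$, then $T_\epsilon=\infty$.
- c) If also $\eta L_h\le\gamma\mu$, then b) remains true when $\sigma$ is multiplied by any factor in $[\exp(-c_0\delta^4L_h\Delta/\epsilon),\,1]$.

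By a) and b) with $\delta=\frac14$, this one problem requires $\Omega\big(L_h\Delta/(\epsilon\ln(2+I/\kappa))\big)$ rounds for every choice of $\eta$ and $\gamma$.

**Corollary 1.** Let $\eta_c$ be the supremum of the $\eta$ for which $\inf_t\|\nabla h(\bar x_t)\|=0$ on every problem with $\zeta=0$. As $\gamma\mu I\to\infty$,
$$\eta_c=(1+o(1))\,\frac{\ln(\gamma\mu I)}{L_hI}.$$

Indeed, for large $aI$, Theorem 1 covers $\tau\le(1-\delta)\ln(aI)$, Theorem 2b) gives the converse, and $\delta$ is arbitrary.

**Theorem 3.** Let $I\ge2$, $\zeta\ge0$ and $\epsilon\le cL_h\Delta/(1+\ln(1+I/\kappa))$. With the supremum taken over all problems satisfying Assumptions 1–3,
$$\inf_{\eta>0,\ 0<\gamma\le1/L}\ \sup\ \frac{T_\epsilon}I=\Theta\Big(\frac{L_h\Delta}{\epsilon\Lambda}\Big).$$
For $\zeta=0$, the lower bound uses only identical clients.

**Remark 1.** For $\zeta\ge\sqrt\epsilon$, Theorem 3 gives
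$$\Theta\big(L_h\Delta(\kappa\epsilon^{-1}+I\zeta\epsilon^{-3/2})\big)$$
steps. So the exponent $2$ of [1] improves to $3/2$ and no further.

**Remark 2.** Translate the problem of Theorem 2 to a common $y_0$. The heterogeneity constants of [1, Assumption 5] become $\zeta_{g,xy}=\zeta_{g,yy}=0$, $\zeta_{g^*}=2\sigma$ and $\zeta_f\le2L_h\sigma$. By c), the failure persists when all four are $e^{-\Omega(1/\epsilon)}$.

## 6 Recovering the Benefit of Local Steps

We consider two changes to FedBiO, both with $\gamma=1/L$. Neither communicates the inner variable.

### 6.1 Double Loop

Before each outer step, the client takes $N$ inner gradient steps at its current $x$. It then evaluates $\Phi^{(m)}$ and updates $x$. The server averages after every $K$ outer steps, so a round has $I=KN$ inner steps.

**Theorem 4.**

- a) Suppose Assumptions 1–3 hold with $\zeta=0$. If $\eta=1/(2L_h)$ and $N\ge4\kappa K$, the double loop reaches an $\epsilon$-stationary $\bar x$ within $\lceil5L_h\Delta/(\epsilon K)\rceil$ rounds.
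- b) For all $N\ge\kappa$, $K\ge1$, $\eta>0$ and $\epsilon\le cL_h\Delta\sqrt{\kappa/I}$, some problem with identical clients that satisfies Assumptions 1–3 requires $\Omega\big(\sqrt{\kappa/I}\;L_h\Delta/\epsilon\big)$ rounds.

For $N=\lceil4\kappa K\rceil$ we have $K=\Theta(\sqrt{I/\kappa})$, so the two bounds match.

### 6.2 Pausing after Averaging

A double loop spreads the inner work evenly over the round, but the stale information enters at its start. The *paused* method runs Algorithm 1 with outer step size $0$ for the first $\lceil I/2\rceil$ steps of each round. It uses $\eta=1/(4\kappa L_h)$ for the remaining steps.

**Theorem 5.** For identical clients satisfying Assumptions 1 and 3, and $I\ge2$, the paused method reaches an $\epsilon$-stationary $\bar x_t$ within $\lceil192\,\kappa L_h\Delta/(\epsilon I)\rceil$ rounds.

## 7 Conclusion

In this paper, we determined the complexity of FedBiO and showed that the feedback between consensus error and inner error limits the gain from local steps to a logarithm. For identical clients, a double loop recovers a square root and a pause recovers a linear gain. Our lower bounds concern the stated methods with constant step sizes, measured at the averaged iterate. They are not bounds for all algorithms, as Theorem 5 shows. We make no claim about the stochastic method FedBiOAcc of [1].

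## Appendix A: Preliminaries

Dividing every $f^{(m)}$ by $L_h$ and multiplying $\eta$ by $L_h$ leaves the iterates unchanged. It replaces $(\Delta,\epsilon,\zeta)$ by $(\Delta/L_h,\epsilon/L_h^2,\zeta/L_h)$. We therefore take $L_h=1$ in all proofs. Then
$$C\rho\le1,\qquad r=\eta/a,\qquad\tau=\eta I,\qquad a\le\tfrac12 .$$
For fixed $x$, an inner gradient step is a $(1-a)$-contraction in $y$. For fixed $y$, it is $a\rho$-Lipschitz in $x$.

For vectors indexed by clients, let $\operatorname{rms}(z)=(\frac1M\sum_m\|z^{(m)}\|^2)^{1/2}$. Let $\bar\nu_t$ be the average of the $\nu_t^{(m)}$, so that $\bar x_{t+1}=\bar x_t-\eta\bar\nu_t$. Define
$$d_t=\operatorname{rms}(x_t^{(m)}-\bar x_t),\qquad b_t=C\operatorname{rms}\big(y_t^{(m)}-y^{(m)}_{x_t^{(m)}}\big),$$
$$n_t=\|\bar\nu_t\|,\qquad p_t=\operatorname{rms}(x_{t+1}^{(m)}-x_t^{(m)}).$$
For a scalar sequence, $|\cdot|$ denotes its $\ell_2$ norm over the steps, or the rounds, before time $T$. Assumptions 1–3 give $b_0\le\sqrt\Delta$ and
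$$\|\bar\nu_t-\nabla h(\bar x_t)\|\le d_t+b_t,\qquad\operatorname{rms}(\nu_t^{(m)}-\bar\nu_t)\le d_t+b_t+\zeta.\tag{3}$$

## Appendix B: Proof for the Upper Bound

### B.1 Bound for Inner Variable Drift

**Lemma 1.** $|b|\le2|d|+r|n|+\sqrt{r\Delta/\eta}$.

*Proof.* Let $\bar b_t=C\operatorname{rms}(y_t^{(m)}-y^{(m)}_{\bar x_t})$, so that $b_t\le\bar b_t+d_t$. Comparing the inner step at $x_t^{(m)}$ with the one at $\bar x_t$ gives
$$\bar b_{t+1}\le(1-a)\bar b_t+ad_t+\eta n_t .$$
Young's convolution inequality yields $|\bar b|\le\sqrt{\Delta/a}+|d|+r|n|$, and $1/a=r/\eta$. ∎

### B.2 Bound for Client Drift

For round $s=0,1,\dots$, let $B_s=\sum b_t$ and $D_s=\eta\sum(d_t+b_t+\zeta)$, where the sums run over $sI\le t<(s+1)I$.

**Lemma 2.** In round $s$ we have
$$d_t\le D_s\le\eta e^\tau(I\zeta+B_s).$$
Moreover $p_t\le\eta n_t+p'_t$, where the $p'_t\ge0$ sum to at most $2D_s$ over the round.

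*Proof.* Let $S_j$ be the sum of the first $j$ terms of $D_s$. The round starts with $d=0$, so by (3), $S_j$ bounds the consensus error after $j$ steps, before any averaging. Hence
$$S_{j+1}\le(1+\eta)S_j+\eta(b_{sI+j}+\zeta),$$
which proves the first claim. Relative to $\bar x$, the local steps have total rms length at most $D_s$. The averaging step adds at most $D_s$. ∎

The condition of Theorem 1 can be written as $r(1+\tau)e^\tau\le1/50$.

**Lemma 3.** Under this condition,
$$|d|\le2\tau e^\tau\zeta\sqrt T+6r\tau e^\tau|n|+4r\sqrt\tau\,e^\tau\sqrt{\Delta/\eta}.$$

*Proof.* By Lemma 2,
$$|d|\le\sqrt I\,|D|,\qquad|D|\le e^\tau\big(\tau\zeta\sqrt{T/I}+\eta|B|\big).\tag{4}$$

First suppose $aI<1$, so that $\tau\le r$. Since $|B|\le\sqrt I|b|$, (4) gives $|d|\le\tau e^\tau(\zeta\sqrt T+|b|)$. Insert Lemma 1. The claim follows from $2\tau e^\tau\le\frac12$ and $\tau\sqrt r\le r\sqrt\tau$.

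Now suppose $aI\ge1$. We have $b_{t+1}\le(1-a)b_t+p_t$. Let $\Pi_s$ be the sum of $p_t$ over round $s$. Unrolling the recursion and summing over round $s$ gives
$$aB_s\le e^{-s}\sqrt\Delta+\Pi_s+\sum_{k=1}^se^{-(k-1)}\Pi_{s-k}.$$
By Young's inequality and Lemma 2,
$$a|B|\le2\sqrt\Delta+3|\Pi|\le2\sqrt\Delta+3\eta\sqrt I\,|n|+6|D| .$$
Insert this in (4) and use $6re^\tau\le\frac12$ to get
$$|d|\le2e^\tau\big(\tau\zeta\sqrt T+2r\sqrt{I\Delta}+3r\tau|n|\big).$$
This is the claim, because $I=\tau/\eta$. ∎

### B.3 Descent Lemma

**Lemma 4.** If $\eta\le\frac12$, then
$$\sum_{t<T}\|\nabla h(\bar x_t)\|^2+\tfrac12|n|^2\le\frac{2\Delta}\eta+(|d|+|b|)^2 .$$

*Proof.* Smoothness gives
$$h(\bar x_{t+1})\le h(\bar x_t)-\tfrac\eta2\|\nabla h(\bar x_t)\|^2-\tfrac\eta2(1-\eta)n_t^2+\tfrac\eta2\|\bar\nu_t-\nabla h(\bar x_t)\|^2 .$$
Sum over $t$ and apply (3). ∎

### B.4 Proof of Theorem 1

Lemmas 1 and 3, together with $r(1+\tau)e^\tau\le1/50$ and $2\sqrt\tau\le1+\tau$, give
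$$|d|+|b|\le6\tau e^\tau\zeta\sqrt T+0.36\,|n|+0.27\sqrt{\Delta/\eta}.$$
The square of the right side is at most $108\tau^2e^{2\tau}\zeta^2T+\frac12|n|^2+\Delta/\eta$. Lemma 4 proves the first claim.

For the second, let $z=\min\{I/\kappa,\sqrt\epsilon/\zeta\}$ and $\tau=\ln(1+z)/50$. Then
$$\tau(1+\tau)e^\tau\le\tau e^{2\tau}\le\frac{e^{4\tau}-1}4=\frac{(1+z)^{0.08}-1}4\le\frac z{50}.$$
So the condition holds, and the $\zeta$ term is at most $\epsilon/4$. The other term is at most $3\epsilon/4$ once $T/I\ge200\Delta/(\epsilon\Lambda)$. ∎

## Appendix C: Proof for the Lower Bounds

### C.1 Properties of the Hard Function

Put $\ell=1-2\delta\ge\frac12$ and $P=-\partial_yF$.

**Lemma 5.** The function $F$ in (1) is even in $y$, has bounded gradient and is $1$-smooth. Moreover:

- a) $\ell\psi(y)\le P(u,y)\le\psi(y)$ for all $u$ and all $y\ge0$;
- b) $F(U,0)-\inf F\le65w^2$;
- c) $\|\nabla F(u,0)\|^2\ge\lambda\delta^3w^2/80$ whenever $u\ge\delta U/2$.

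*Proof.* We have $|\phi'(y)|\le\min\{1.5/w,\,6|y|/w^2\}$ and $|\phi''|\le6/w^2$. Also $\phi'=0$ for $|y|\ge w$. The second term of (1) is $C^{1,1}$, and almost everywhere its Hessian has norm at most
$$\lambda\Big(1+\frac{2.25\,U^2}{w^2}\Big)+\frac{6\lambda U^2}{w^2}\le\frac\delta2+\frac{8.25\,\delta}{20}<\delta .$$
The first term is $(1-\delta)$-smooth, so $F$ is $1$-smooth.

The $y$-derivative of the second term vanishes for $y\ge w$. On $[0,w]$, where $\psi(y)=y$, its modulus is at most $0.3\,\delta y$. This gives a). For b), note that $F(U,0)=\delta w^2/40$ and $F\ge-W^2$. For c), note that $\partial_uF(u,0)\ge\lambda\delta U/2$. ∎

**Lemma 6.** Let $\eta\lambda\le1$, $u_0\in[0,U]$ and
$$u_{t+1}=(1-\eta\lambda)u_t+\eta\lambda U\phi_t,\qquad\phi_t\in[0,1].$$

- a) We have $u_t\in[0,U]$ and $u_t\ge(1-\eta\lambda t)u_0$.
- b) Suppose $u_0\ge\delta U$. Suppose also that in every round, $\phi_t=1$ except possibly in the first $J$ steps, where $J\le(1-\delta)I$ and $\eta\lambda J\le\frac12$. Then $u_t\ge\delta U/2$ for all $t$.

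*Proof.* Part a) is immediate. For b), let $q=1-\eta\lambda$. Concavity of $s\mapsto1-q^s$ gives
$$u_I\ge q^Iu_0+(1-q^{\delta I})U\ge q^Iu_0+\delta(1-q^I)U\ge\delta U .$$
So every round starts with $u\ge\delta U$. In the first $J$ steps $u$ loses at most half its value, and in the remaining steps it does not decrease. ∎

### C.2 Dynamics of One Round

For problem (2), $\Phi(x,y)=\nabla F(u,y)$, and Assumption 1 holds with $C=\rho=1$. If one half of the clients is at $(u,v,y)$, the other half is at $(u,-v,-y)$. So $\bar x_t=(u_t,0)$, and averaging only resets $v$ to $0$. When $\eta\lambda\le1$, the clipping in $H'$ is inactive, and $u_t$ obeys the recursion of Lemma 6 with $\phi_t=\phi(y_t)$.

We follow a client that starts at $+\sigma$, and number the steps of a round by $j$. Then
$$v_0=0,\qquad v_{j+1}=v_j+\eta P_j,\qquad y_{j+1}=(1-a)y_j+av_j,\tag{5}$$
where $\ell\psi(y_j)\le P_j\le\psi(y_j)$. Both variables stay nonnegative, and $v_j$ is nondecreasing. Averaging does not affect $y_I$, so in the proofs we may continue (5) beyond $j=I$. Put $G=\ell r$, so that $\eta\ell=aG$.

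**Lemma 7.** Suppose $G\ge1$ and $aG(I-1)\ge4$. If $y_0\ge W/4$, then $y_j\ge w$ for all $j\le I$, and $y_I\ge W/4$.

*Proof.* Once $v_j\ge y_j$, this inequality persists and $y$ is nondecreasing. We claim that
$$y_i\le W\quad\Longrightarrow\quad y_j\ge y_i/2\ \text{ for all }j\ge i.\tag{6}$$
While $v_j<y_j$, the variable $y$ decreases and stays in $[0,W]$. In each such step $v$ gains at least $ay_j$ and $y$ loses at most $ay_j$, so $v_j+y_j\ge y_i$. Since $a\le\frac12$, we get $y_{j+1}\ge(y_j+v_j)/2\ge y_i/2$. This proves (6).

Suppose $y_0>W$. If $y$ ever enters $[0,W]$, it does so at a value at least $W/2$. By (6), $y_j\ge W/4$ throughout.

Suppose instead $y_0\le W$. By (6), $y_j\ge y_0/2\ge w$. If $y$ exceeds $W$ during the round, it is nondecreasing from then on, so $y_I>W$. Otherwise $v_j\ge jaGy_0/2$, and
$$y_I\ge(1-a)^Iy_0+\sum_{j<I}a(1-a)^{I-1-j}\,\frac{jaGy_0}2 .$$
The weights $a(1-a)^{I-1-j}$ sum to $1-(1-a)^I$ and increase with $j$. So the weighted mean of $jaGy_0/2$ is at least its plain mean, which is $(I-1)aGy_0/4\ge y_0$. Hence $y_I\ge y_0$. ∎

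**Lemma 8.** Suppose $G\le1$ and $\sigma\le W/4$. Let $0<s\le z\le W/4$, and consider a round that starts with $y_0\ge s$. Then $y_j\ge z$ for all $J\le j\le I$, where $J$ is an integer with
$$aGJ\le4\ln(z/s)+\ln(1/G)+14 .$$

*Proof.* We first show that $y\le5W$ during the whole run. By (5),
$$v_{j+1}-y_{j+1}\le(1-a)(v_j-y_j)+\eta W,$$
so $v-y\le rW\le2W$. The variable $v$ increases only when $y<2W$, and then by at most $\eta W\le W$. Hence $v\le5W$, and so $y\le5W$.

Let $j_2$ be the first index with $v_j\ge2z$. For $j\ge J:=j_2+\lceil1/a\rceil$, we have $y_j\ge(1-e^{-1})2z\ge z$. It remains to bound $j_2$, and we may assume $j_2>\lceil(\ln9)/a\rceil$.

Before $j_2$ we have $v_j<W/2$, so $y_{j+1}-W/2\le(1-a)(y_j-W/2)$. Thus $y$ first lies in $[0,W]$ at some $j_1\le\lceil(\ln9)/a\rceil$, and it stays there until $j_2$. Also $y_{j_1}\ge\min\{s,W/2\}=s$.

Between $j_1$ and $j_2$, the pair $(v,y)$ dominates the solution of
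$$v'_{j+1}=v'_j+aGy'_j,\qquad y'_{j+1}=(1-a)y'_j+av'_j,\qquad(v'_{j_1},y'_{j_1})=(0,s).$$
Define $\beta\in[G/2,G]$ by $\beta+\beta^2=G$. A direct computation gives
$$v'_j+\beta y'_j=\beta s(1+a\beta)^{j-j_1}.$$
For $j<j_2$, both $v'_j$ and $y'_j$ are at most $2z$, so the left side is at most $4z$. Therefore
$$j_2\le j_1+1+\frac{\ln(8z/(Gs))}{\ln(1+a\beta)} .$$
We have $\ln(1+a\beta)\ge aG/(1+G)^2$ and $\lceil(\ln9)/a\rceil+1+\lceil1/a\rceil\le5/a$. Hence
$$aGJ\le5G+(1+G)^2\big(\ln(z/s)+\ln(8/G)\big).$$
To finish, use $(1+G)^2\le1+3G\le4$, the bound $G\ln(8/G)\le\ln8$, and $5+4\ln8<14$. ∎

### C.3 Proof of Theorem 2

In problem (2), take
$$w^2=\frac\Delta{65},\qquad\sigma=\frac W4,\qquad\lambda=\frac{10^4\epsilon}{\delta^3\Delta}.$$
Put $\Lambda'=\ln(1+aI)+14$. The hypothesis on $\epsilon$ gives $\lambda\le\delta/2$ and $\lambda\Lambda'\le\frac18$. By Lemma 5, Assumption 3 holds, and $\bar x_t$ is not $\epsilon$-stationary while $u_t\ge\delta U/2$.

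**Part a).** We have $u_t\ge U/2$ for all $t\le1/(2\eta\lambda)$. If $\eta\lambda\le1$, this is Lemma 6a). Otherwise only $t=0$ qualifies.

**Part b).** Put $\tau'=aGI=\ell\eta I$. The hypothesis gives $(1-\delta)\tau'\ge\Lambda'\ge14$.

If $G\ge1$, then $aG(I-1)\ge\tau'/2\ge4$, so Lemma 7 applies in every round. Thus $\phi(y_t)=1$ and $u_t=U$ for all $t$.

If $G\le1$, then $\eta\le1$ and $1/G=aI/\tau'\le aI$. Apply Lemma 8 in every round with $s=z=W/4$. It gives $y_j\ge W/4$ for $J\le j\le I$, where $J=\lfloor\Lambda'/(aG)\rfloor$. We have $J\le(1-\delta)I$ and $\eta\lambda J\le2\lambda\Lambda'\le\frac12$. By Lemma 6b), $u_t\ge\delta U/2$ for all $t$.

**Part c).** Here $G\le1$, and the run starts from $y=(W/4)e^{-k_0}$ with $0\le k_0\le\delta/(32\lambda)$. Consider a round that starts with $y\ge s=(W/4)e^{-k}$.

- If $k\ge\delta\tau'/4$, apply Lemma 8 with $z=se^{\delta\tau'/4}$. Then $aGJ\le\delta\tau'+\Lambda'\le\tau'$, so $J\le I$. The next round starts with $k$ reduced by $\delta\tau'/4$.
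- If $k<\delta\tau'/4$, take $z=W/4$. Then $y\ge W/4$ from step $J$ to the end of the round, where $aGJ\le4k+\Lambda'\le\tau'$.

So there is a time $t_0$ with $aGt_0\le4k_0/\delta+\Lambda'$ such that $y\ge W/4$ from $t_0$ to the end of that round. We have
$$\eta\lambda t_0\le\frac{8\lambda k_0}\delta+2\lambda\Lambda'\le\frac12 ,$$
so $u\ge U/2$ until the end of that round. From there the argument of b) applies. ∎

### C.4 Proof of Theorem 3

The upper bound is Theorem 1. For the lower bound, fix $\eta$ and $\gamma$ for which $T_\epsilon$ is finite on every problem. By Theorem 2a) with $\delta=\frac14$, it suffices to show that $\tau=O(\Lambda)$.

**Step 1: $\eta<a/\theta$ for an absolute constant $\theta>0$.** Suppose $\eta\ge a/\theta$. Identify $\mathbb R^2$ with $\mathbb C$, keeping the real inner product. Choose $z\in\mathbb C$ with $|1+z|=1$ and $|z|=a$. Then $|z+a|^2=2a^2-a^3$, so $a\le|z+a|\le2a$. Define
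$$B=\Big(\theta+\frac z\eta\Big)\frac{z+a}z,\qquad g=\frac\mu2|y-x|^2,\qquad f_0=\frac\theta2|x|^2+\langle x,B(y-x)\rangle .$$
Then $|B|\le4\theta$, and the surrogate of $(f_0,g)$ is $\Phi=\theta x+B(y-x)$. Substitution shows that
$$x_t=(1+z)^tx_0,\qquad y_t=\frac{a}{z+a}\,x_t$$
is a trajectory of FedBiO when all clients start from $(x_0,y_0)$. Along it, $|y_t|\le|x_0|$ and $|y_t-x_t|\le|x_0|$.

Take $|x_0|^2=\Delta$ and $f=f_0\cdot\chi((x,y)/|x_0|)$. Here $\chi$ is a fixed smooth, compactly supported function with values in $[0,1]$ that equals $1$ on the ball of radius $2$. The trajectory is unchanged, $h\ge0$, and $f$ is $O(\theta)$-smooth. For small absolute $\theta$, Assumptions 1–3 hold with $C=\rho=1$. But $\|\nabla h(x_t)\|^2=\theta^2\Delta>\epsilon$ for all $t$, a contradiction.

**Step 2: $\tau=O(\ln(1+I/\kappa))$.** By Step 1 and Theorem 2b),
$$\tau\le\min\{aI/\theta,\ 4\ln(1+aI)+56\}=O(\ln(1+aI)),$$
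and $a\le1/\kappa$. This finishes the proof unless $\Lambda=\ln(1+\sqrt\epsilon/\zeta)$, which we now assume.

**Step 3: the heterogeneity term.** Use $F$ with
$$\delta=\tfrac14,\qquad\lambda=\frac{c_1}{1+\Lambda},\qquad w=\omega\sqrt\epsilon,\qquad\omega=\frac{100}{\sqrt\lambda}.$$
Give the two halves of the clients $f^\pm(x,y)=F(u,v)\mp\zeta v/2$, with $g=\mu y^2/2$, $y_0=0$ and $x_0=(U,0)$. Then $h=F$. Once $c_1$ is fixed, $65w^2\le\Delta$ for small enough $c$, so Assumptions 1–3 hold. By Lemma 5c), $u\ge\delta U/2$ again excludes $\epsilon$-stationarity.

Within a round, the variable $v$ of a client with $f^+$ starts at $0$ and increases. While $v_j\le w$, Lemma 5a) gives
$$v_{j+1}+\zeta\ge(1+\eta/2)(v_j+\zeta).$$
By Step 1, $\eta\le1/\theta$. Hence $\phi(v_j)=1$ for all $j\ge J$ in the round, where
$$J=\lceil A_1\ln(1+w/\zeta)/\eta\rceil .$$
We have $\ln(1+w/\zeta)\le\min\{\omega\Lambda,\ \Lambda+\ln\omega\}$. The second bound shows that $\eta\lambda J\le\frac12$ for small absolute $c_1$. Using the first bound when $\Lambda\le1$ and the second when $\Lambda\ge1$ gives $\ln(1+w/\zeta)\le A_2\Lambda$.

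If $\tau\ge3A_1A_2\Lambda$, then $J\le\lceil I/3\rceil\le I/2$. Lemma 6b) with $\phi_t=\phi(v_t)$ then gives $T_\epsilon=\infty$. Therefore $\tau=O(\Lambda)$. ∎

## Appendix D: Proof for the Two Variants

### D.1 Proof of Theorem 4

We index time by outer steps, and let $y_k$ be the inner variable at which $\Phi$ is evaluated. Put $q=(1-1/\kappa)^N$.

**Part a).** Lemmas 2 and 4 use only the outer update, so they hold with round length $K$ and $\tau=K/2$. Since $K\le e^{K/2}$, Lemma 2 gives
$$2|D|\le e^K|b|,\qquad|d|+|b|\le e^K|b|,\qquad|p|\le\tfrac12|n|+e^K|b| .$$
The inner loop gives $b_0\le q\sqrt\Delta$ and $b_{k+1}\le q(b_k+p_k)$. Hence $|b|\le2q(\sqrt\Delta+|p|)$.

Since $q\le e^{-4K}$, we have $2qe^K\le0.1$. It follows that $e^K|b|\le(\sqrt\Delta+\frac12|n|)/9$. Lemma 4 now gives $\sum_k\|\nabla h(\bar x_k)\|^2\le5\Delta$, which proves a).

**Part b).** Put $S=\sqrt{I/\kappa}\ge1$.

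First suppose $\eta\ge2\pi$. Let
$$s=2\sqrt\epsilon,\qquad\omega=\frac{2\pi\lfloor\eta/2\pi\rfloor}{\eta s},\qquad f(x,y)=-\frac s\omega\sin(\omega x),$$
with $g=\mu y^2/2$ and $x_0=y_0=0$. The smoothness constant is $s\omega\in[\frac12,1]$, and the gap is at most $8\epsilon\le\Delta$. Each step moves $x$ by a whole number of periods, so $\|\nabla h\|^2=4\epsilon$ at every iterate.

Now suppose $\eta<2\pi$. Use the problem of Appendix C.3 with $\delta=\frac14$, with $64\epsilon$ in place of $\epsilon$, and with $f$ divided by $8$. The iterates are those of $F$ with step size $\eta'=\eta/8<1$. By Lemma 6a), at least $1/(2\eta'\lambda K)$ rounds are needed. This proves b) if $\eta'K\le A_3S$, where $A_3\ge1$ is chosen below.

Otherwise $K\ge S$ and $\eta'K\ge1$. Since $KN=\kappa S^2$ and $N\ge\kappa$, we get
$$\ln(1/q)\le2N/\kappa\le2S,\qquad\ln(1/\eta')\le\ln K\le2S .$$
Within a round,
$$y_k=qy_{k-1}+(1-q)v_k,\qquad v_{k+1}=v_k+\eta'P(u_k,y_k),\qquad q\le1/e .$$
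The variable $v$ increases only if $y_k<2W$, which forces $v_k<4W$. So $v,y\le5W$ throughout.

Suppose the round inherits $y_{-1}\ge W/4$, and consider the steps before $v$ reaches $W/2$. If there are at least three, then $y$ enters $[0,W]$ at some $k_1\le2$ and stays there during these steps. Its value on entry is at least $qW/4$. Hence $v_{k_1+1}\ge\eta'qW/8$, and afterwards $v_{k+1}\ge(1+\eta'/4)v_k$. So $v\ge W/2$ after $J$ steps, where
$$\eta'J=O\big(1+\ln(1/q)+\ln(1/\eta')\big)\le A_4S .$$
From then on $y_k\ge W/4$.

Take $A_3=\max\{1,2A_4\}$. Then $J\le K/2$, so the next round also inherits $y\ge W/4$. For small $c$ we have $\eta'\lambda J\le\frac12$. Lemma 6b), with round length $K$, shows that no averaged iterate is $\epsilon$-stationary. ∎

### D.2 Proof of Theorem 5

Here $a=1/\kappa$ and $\eta=a/4$. For two clients $m$ and $j$, let
$$\omega=\max\{\|x^{(m)}-x^{(j)}\|,\ C\|y^{(m)}-y^{(j)}\|\}.$$
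In a paused step the clients share $x$ and $g$, so $\omega$ contracts by the factor $1-a$. By Assumption 1, an active step multiplies $\omega$ by at most $1+2\eta$. Averaging does not increase it.

Index the active steps by $k=0,1,\dots$. At least $k$ paused steps precede step $k$, and $(1-a)(1+a/2)\le1-a/2$. Since
$$d_k^2=\frac1{2M^2}\sum_{m,j}\|x_k^{(m)}-x_k^{(j)}\|^2,$$
Assumption 3 gives $d_k^2\le(1-a/2)^{2k}\Delta$. Hence $|d|^2\le2\Delta/a=\Delta/(2\eta)$.

Paused steps leave $\bar x$ fixed and only decrease the quantity $\bar b$ in the proof of Lemma 1. So Lemmas 1 and 4 hold along the active steps, with $r=\frac14$. Lemma 1 gives
$$(|d|+|b|)^2\le\Big(2.63\sqrt{\Delta/\eta}+\tfrac14|n|\Big)^2\le\frac{14\Delta}\eta+\frac{|n|^2}8 .$$
Lemma 4 then gives $\sum_k\|\nabla h(\bar x_k)\|^2\le16\Delta/\eta=64\kappa\Delta$. Each round has at least $I/3$ active steps, which proves the theorem. ∎
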